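# Spare Servers in Place of Clairvoyance: Online Allocation in a Server Farm with Lookahead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a server farm, a server that moves between sites is out of service for one time step, and demand is visible only $L\ge1$ steps ahead. Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko showed that this costs a $\Theta(1/L)$ fraction of the optimal revenue in the worst case. We ask how many spare servers remove the loss altogether: an online algorithm with $k+r$ servers must earn, on every input, at least the offline optimum with $k$ servers.

Our main result concerns farms with an unrestricted number of pools of $k$ servers each, where sites make arbitrary time-varying offers for bundles of at most $d$ servers. For every fixed $d\ge2$ and all large $k$, the number of spares needed per pool is $\Theta(k/L+k^{1/3})$. The algorithm is deterministic, and the lower bound holds for randomized algorithms. With only $m$ pools, $O(k/L+m\log k)$ spares suffice.

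For the original one-pool farm the answer is exactly $\lceil k/L\rceil$. Thus one spare server and lookahead $k$ are worth as much as knowledge of the entire future. We also find the exact answer for identical servers in layered networks with concave benefits and diameter at most $L$.

## 1. INTRODUCTION

A hosting provider has two ways to protect its revenue against changes in demand. It can forecast the demand, and it can buy more machines than it would need if it knew the future. Both matter because a server cannot be handed from one customer to another instantly. This paper studies the rate of exchange between the two.

Jayram et al. [8] modeled the situation as the *web server farm problem*. There are $k$ identical servers, a reallocated server is unproductive for one step, and the demands of the next $L$ steps are known. They embedded this problem in a general class, the benefit task systems. For that class they proved that the best randomized competitive ratio is $1+1/L$, and that the best deterministic ratio is larger but still $1+O(1/L)$.

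We say that an online algorithm *matches the optimum with $r$ spares* if, using $k+r$ servers, it always earns at least the offline optimum for $k$ servers. A ratio close to one does not give such a guarantee. Extra servers may add nothing to the optimum, while the algorithm continues to lose its fixed fraction. The alternating teams of [8, Theorem 9] show that $k$ spares are enough, since one team can work while the other is set up. We want to know how far below $k$ one can go.

We study the question in a broader model, in which servers belong to different pools and are useful in combination. For example, a site may need a web server together with a database server, and several such pairs may be acceptable to it. Each pool has $k$ servers and receives $r$ spares. At every step, each site offers arbitrary payments for a list of bundles. We write $m$ for the number of pools and $\Delta$ for a bound on the Euclidean norm of a bundle. Bundles of at most $d$ servers have norm at most $d$.

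| Problem | Lower Bound | Upper Bound |
|---|---|---|
| Any number of pools | $\Omega(k/L+(\Delta^2k)^{1/3})$ | $2k/L+O((\Delta^2k)^{1/3})$ |
| $m$ pools | $\Omega(k/L+\min\{m\Delta,(\Delta^2k)^{1/3}\})$ | $2k/L+O(\min\{m\Delta\log 2k,(\Delta^2k)^{1/3}\})$ |
| Web server farm | $\lceil k/L\rceil$ | $\lceil k/L\rceil$ |
| Layered networks of diameter $D\le L$ | $\lceil kD/(L+1-D)\rceil$ | $\lceil kD/(L+1-D)\rceil$ |

**Table 1: Spares needed to match the optimum.** In the first two rows the upper bounds assume $1\le\Delta\le k$. The lower bounds there assume $\sqrt2\le\Delta\le ck$ and $m\ge1/c$, for an absolute constant $c>0$.

### Our results

Table 1 lists the bounds. All our algorithms are deterministic, and all lower bounds hold for the expected benefit of randomized algorithms. The first row is tight up to constant factors, which we have not optimized. The second leaves a logarithmic gap. The last two are exact.

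For bounded bundles and many pools, lookahead therefore reduces the order of the number of spares until $L$ reaches about $k^{2/3}$, and no further. The remaining $\Omega(k^{1/3})$ spares are needed even if bundles have at most two servers and the offline optimum serves every site at every step. This bound concerns matching the optimum exactly. Without spares, the competitive ratio still tends to one as $L$ grows [8].

The multi-pool algorithm is based on *crossfading*. It computes plans for overlapping windows, with benefits discounted toward both ends of each window. It then moves the sites from one plan to the next over $\tau$ steps. Setting up the sites in transit takes $k/\tau$ spares. The sites that have already moved are not an exactly proportional sample of all sites, and discrepancy rounding limits this imbalance to $O(\Delta\sqrt\tau)$. Balancing the two terms gives the cube root. The lower bound shows that no other schedule does better in order, even one that moves sites back and forth.

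The exact bounds come from a *rotation* algorithm, which takes servers out of service in staggered shifts. An exchange argument shows that each returning server adds as much to the online plan as a correspondingly longer shift would add to the offline plan.

### Related work

The closest work is [8] and its extension by Garg and Pichkhadze [4] to systems of larger diameter and order. For cost minimization with switching costs, Lin, Liu, Wierman and Andrew [14] average staggered plans in convex problems, and Lin, Goel and Wierman [15] treat nonconvex ones. These papers give both players the same resources and obtain ratios that tend to one. The value of lookahead in stochastic service systems is studied in [2, 20].

Resource augmentation goes back to Sleator and Tarjan [19] and to Kalyanasundaram and Pruhs [9]. Koo et al. [12] ask how many extra processors make deadline scheduling 1-competitive, in a model without lookahead or setups. We know of no earlier bounds like those in Table 1.

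Several of our tools are borrowed. Hong et al. [7] use linear interpolation and spare capacity to update splittable network traffic without congestion. Our first rounding method combines the binary rounding of Lovász, Spencer and Vesztergombi [16] with the solution of the Komlós problem by Guo, Fang and Lu [5, 6] (see also [10]). Our second uses vertex counting and repeated halving in the tradition of [1, 11]. The main lower bound uses the small-ball method [17]. The exchange property of flows is classical [3, 18].

**Organization.** Section 2 defines the problems. Section 3 rounds fractional plans offline, and Section 4 uses this rounding in the crossfading algorithm. Section 5 proves the lower bounds. Section 6 solves the case of identical servers with concave benefits.

## 2. THE PROBLEMS

In each problem, an algorithm with lookahead $L\ge1$ makes its decision at time $t$ knowing the data of all steps up to $t+L$. It also knows the parameters of the problem. Only finitely many steps carry benefit. We write $\mathrm{OPT}_k$ for the offline optimum without spares.

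**The web server farm problem.** Site $i$ has demand $d_{i,t}\ge0$ and unit benefit $b_{i,t}\ge0$ at step $t$. Servers start unallocated, and at each time $t\ge1$ a server is allocated to at most one site. With *setup time* $D\ge1$, a server is productive for site $i$ at step $t$ if it is allocated to $i$ at all times $t-D,\dots,t$. If $n$ servers are productive for it, the site pays $b_{i,t}\min\{d_{i,t},n\}$. The problem of [8] is the case $D=1$.

**The multi-pool problem.** There are $m$ pools of $k$ servers each. At each step, each site presents a finite menu of *options*. An option $o$ has a benefit $b(o)\ge0$ and a bundle $u(o)\in\mathbb Z_{\ge0}^m$ with $\|u(o)\|_2\le\Delta$. Every menu contains the empty option, whose bundle and benefit are zero. It is the only option at steps $t\le1$.

At time $t$, site $i$ is allocated a vector $a_{i,t}\in\mathbb Z_{\ge0}^m$, subject to the sizes of the pools. An option is available to it at step $t$ if $u(o)\le a_{i,t-1}$ and $u(o)\le a_{i,t}$. The site pays the largest benefit of an available option. The web server farm problem with $D=1$ and demands in $\{0,1\}$ is a special case, with $m=\Delta=1$.

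A *plan* on an interval of steps chooses an option $o_{i,t}$ for each site and step. When $t$ and $t+1$ both lie in the interval, its *load* at time $t$ is the vector
$$\sum_i u(o_{i,t})\vee u(o_{i,t+1}),$$
where $\vee$ is the coordinatewise maximum. "Load at most $C$" refers to every coordinate at every time. A plan is carried out by allocating $u(o_{i,t})\vee u(o_{i,t+1})$ to site $i$ at time $t$. Conversely, an allocation of $k$ servers per pool yields a plan with the same benefit and load at most $k$.

A *fractional plan* gives each site a probability distribution on sequences of options. Its load and benefit are the expected values. Let $\mathrm{LP}_k\ge\mathrm{OPT}_k$ be the largest benefit of a fractional plan with load at most $k$. Such a plan is found by a linear program of polynomial size, in which each site sends a unit flow through the layered graph of its options. Path decomposition gives distributions of polynomial support.

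**The layered network problem.** There are finite layers of nodes $V_0=\{v_0\},V_1,V_2,\dots$, and the arcs of step $t$ lead from $V_{t-1}$ to $V_t$. All servers start at $v_0$, and each traverses one arc per step. An arc $a$ used by $n$ servers pays $\beta_a(n)$, where $\beta_a$ is nondecreasing and concave and $\beta_a(0)=0$. Every node is reachable from $v_0$. The network has *diameter* $D$ if every node of $V_t$ can reach every node of $V_{t+D}$, for all $t$. With one server and $D=1$, this is a benefit task system.

A farm with setup time $D$ is a network of diameter $D$. Layer $t\ge1$ has nodes $(i,j)$ with $1\le j\le\min\{D,t\}$, where $j$ counts consecutive times at site $i$, up to $D$. Arcs of zero benefit lead from every node to every $(i,1)$, and from $(i,j)$ to $(i,j+1)$ for $j<D$. An additional arc from $(i,D)$ to $(i,D)$ carries the payment of site $i$.

## 3. OFFLINE ROUNDING FOR THE MULTI-POOL PROBLEM

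This section converts a fractional plan into a plan without losing benefit. We use the following theorem of Guo, Fang and Lu [6, Theorem 1.1]. Given vectors $x_1,\dots,x_n$ of Euclidean norm at most one, in any dimension, a deterministic algorithm finds signs with
$$\Big\|\sum_j\varepsilon_jx_j\Big\|_\infty\le\kappa,\qquad\kappa=8272.\tag{1}$$
That algorithm takes polynomial time in the unit-cost real RAM model. Running times in Sections 3 and 4 count calls to it in this model.

**Theorem 1.** *Let $X$ be a fractional plan on at most $w+1$ consecutive steps, $w\ge2$, with load at most $C$. In polynomial time one can find a plan whose benefit is at least that of $X$ and whose load is at most $C+E(w)$, where*
$$E(w)=\min\{2\kappa\Delta\sqrt w+1,\ 8m\Delta\log_2w\}.$$
*The plan gives a site an option at a step only if $X$ does so with positive probability.*

**Proof.** We obtain the two bounds by different methods.

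*The first bound.* For an option sequence $\sigma$ of one site, let $x_\sigma$ be its load vector, indexed by pools and times. Then $\|x_\sigma\|_2^2\le2w\Delta^2$. These vectors are nonnegative, so $\|x_\sigma-x_{\sigma'}\|_2\le2\Delta\sqrt w$.

Let $n$ be the total support size of $X$, and choose $J$ with $n\Delta2^{-J}\le1$. Round every probability down to a multiple of $2^{-J}$. Give the mass lost by each site to the most profitable sequence in its original support. The benefit does not decrease, and each load grows by at most one.

Now process $j=J,\dots,1$, assuming that all probabilities are multiples of $2^{-j}$. Each site has an even number of sequences whose probabilities are odd multiples. Pair them, and apply (1) to the scaled differences $x_\sigma-x_{\sigma'}$ of all pairs of all sites. For a pair with sign $\varepsilon$, add $\varepsilon2^{-j}$ to the probability of $\sigma$ and subtract it from that of $\sigma'$. If this lowers the total benefit, reverse all the signs.

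The probabilities become nonnegative multiples of $2^{-j+1}$, and each load changes by at most $2^{-j}\cdot2\kappa\Delta\sqrt w$. At the end all probabilities are zero or one. Summing over $j$ gives the first bound.

*The second bound.* For each site we maintain a partition of the steps into intervals, called *segments*. Each segment carries its own distribution on option sequences, and is *fractional* if that distribution is not a point mass. Initially each site has one segment, with the distribution given by $X$.

The *inner times* of a segment $[p,q]$ are $p,\dots,q-1$, and its length is $q-p$. The *inner load* at time $t$ is the total expected load of the segments for which $t$ is an inner time. We use two operations.

- To *cut* $[p,q]$ at an inner time $t$, replace it by $[p,t]$ and $[t+1,q]$, with the marginal distributions. This preserves the benefit and does not increase the inner load.
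- To *purify*, maximize the benefit over all distributions on the current supports, subject to inner load at most $C$. Take an optimal vertex of this linear program.

After purification the following holds.

> $(*)$ For every set $U$ of times, at most $m|U|$ fractional segments have all their inner times in $U$.

Otherwise, choose two sequences in the support of each such segment, and consider shifting probability between them. Keeping all inner loads unchanged imposes at most $m|U|$ homogeneous equations on more than $m|U|$ shifts. A small nonzero solution and its negative are both feasible, which is impossible at a vertex.

We purify once and then perform rounds $\ell=2^J,2^{J-1},\dots,4$, where now $2^J$ is the least power of two that is at least $\max\{w,4\}$. There are at most $\log_2w$ rounds. At the start of round $\ell$, every fractional segment has length at most $\ell$.

In round $\ell$, divide time into cells of $\ell/4$ consecutive times. For each cell, consider the fractional segments whose inner times, at the start of the round, include the whole cell. All their inner times lie in a set of at most $2\ell$ times, so by $(*)$ there are at most $2m\ell$ of them. Cut each of them once in the cell, spreading the cuts evenly. At most $8m$ cuts fall on any one time.

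No resulting piece has a whole cell among its inner times. Each piece therefore has length at most $2(\ell/4-1)<\ell/2$. We purify and go to the next round. After round $4$, any fractional segment would have length zero, and $(*)$ with $U=\emptyset$ excludes this.

Concatenating the segments gives a plan. Its load at time $t$ consists of the inner load and the loads of the sites cut at $t$. There are at most $8m\log_2w$ such sites, and each uses at most $\Delta$ servers of any pool. This gives the second bound. Neither method introduces an option that had probability zero. ∎

## 4. A DETERMINISTIC ONLINE ALGORITHM FOR THE MULTI-POOL PROBLEM

This section presents the crossfading algorithm. It has an integer parameter $\tau$ with $1\le\tau\le\lceil L/2\rceil$, and uses the discounts
$$\gamma_j(t)=\max\Big\{0,\ 1-\frac{|t-j\tau|}{\tau}\Big\},\qquad j=0,1,2,\dots$$
These satisfy $\sum_j\gamma_j(t)=1$ for $t\ge0$. Write $E=E(2\tau)$.

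The *draft* $P_j$ is a plan on the steps $[(j-1)\tau,(j+1)\tau]$, obtained as follows. Multiply the benefits of step $t$ by $\gamma_j(t)$, and allow only the empty option at the two end steps. Find an optimal fractional plan with load at most $k$, and round it by Theorem 1 with respect to the discounted benefits. The draft has load at most $k+E$.

The algorithm first computes $P_0$. Iteration $j\ge0$ begins at time $j\tau$.

**Step 1:** Compute $P_{j+1}$. This requires the menus up to step $(j+2)\tau-1\le j\tau+L$.

**Step 2:** Define a fractional plan $X_j$ on $[j\tau,(j+1)\tau]$. In it, each site picks $\sigma\in\{1,\dots,\tau\}$ uniformly. The site follows $P_j$ before step $j\tau+\sigma$, and $P_{j+1}$ from that step on.

**Step 3:** Round $X_j$ by Theorem 1, using the undiscounted benefits. Call the result $Q_j$.

**Step 4:** Allocate according to $Q_j$ at times $j\tau,\dots,(j+1)\tau-1$.

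No random choice is made, since Step 2 only writes down a distribution.

**Theorem 2.** *Let $1\le\Delta\le k$ and $L\ge1$. The crossfading algorithm earns at least $\mathrm{LP}_k$, and each iteration takes polynomial time. For a suitable $\tau$, the number of spares it uses per pool is at most*
$$\frac{2k}{L}+O\big(\min\{(\Delta^2k)^{1/3},\ m\Delta\log2k\}\big).$$

**Proof.** At step $j\tau$, both $X_{j-1}$ and $X_j$ follow $P_j$ with probability one. Hence so do $Q_{j-1}$ and $Q_j$, and the plans $Q_j$ join into a single plan.

Consider time $t=j\tau+h$, where $0\le h<\tau$. Suppose that a site has loads $x$ in $P_j$ and $x'$ in $P_{j+1}$ at this time. Its load in $X_j$ is $x'$ if $\sigma\le h$, is $x$ if $\sigma>h+1$, and is at most $x+x'$ if $\sigma=h+1$. Its expected load is therefore at most
$$\frac{\tau-h}{\tau}\,x+\frac{h+1}{\tau}\,x'.$$
Summing over sites, $X_j$ has load at most $(1+1/\tau)(k+E)$. Thus $Q_j$ has load at most
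$$k+k/\tau+3E.\tag{2}$$

Write $P(t)$ for the undiscounted benefit of a plan or fractional plan $P$ at step $t$. Let $X^*$ attain $\mathrm{LP}_k$. Restricting $X^*$ to the window of $P_j$ and emptying the two end steps gives a feasible solution of the program that defines $P_j$. Hence
$$\sum_t\gamma_j(t)P_j(t)\ge\sum_t\gamma_j(t)X^*(t).\tag{3}$$

On its interval, $X_j$ satisfies $X_j(t)=\gamma_j(t)P_j(t)+\gamma_{j+1}(t)P_{j+1}(t)$. The plan $Q_j$ earns at least as much as $X_j$ in total, and the same amount at step $j\tau$. So it earns at least as much on the steps $j\tau+1,\dots,(j+1)\tau$. Summing over $j$ and using (3), the online benefit is at least
$$\sum_j\sum_t\gamma_j(t)P_j(t)\ \ge\ \sum_tX^*(t)\sum_j\gamma_j(t)=\mathrm{LP}_k.$$

It remains to choose $\tau$ in (2). For $\tau=\min\{\lceil L/2\rceil,\lceil(k/\Delta)^{2/3}\rceil\}$, we have $k/\tau\le2k/L+(\Delta^2k)^{1/3}$ and $E=O((\Delta^2k)^{1/3})$. For $\tau=\min\{\lceil L/2\rceil,k\}$, we have $k/\tau\le2k/L+1$ and $E\le8m\Delta\log_22k$. ∎

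## 5. LOWER BOUNDS FOR ONLINE ALGORITHMS

This section proves one lower bound for each term of Theorem 2. The first also gives the lower bounds in the last two rows of Table 1.

### 5.1 A lower bound that depends on the lookahead

We iterate the idea, used in [8, Theorem 10], of hiding the one site whose demand will continue.

**Theorem 3.** *Consider the web server farm problem with setup time $D\le L$. If $K(L+1-D)<k(L+1)$, then no randomized online algorithm with $K$ servers earns at least $\mathrm{OPT}_k$ in expectation on every input. This holds even with unit benefits and demands in $\{0,1\}$.*

**Proof.** Let $H$ be large and $Q=(KH)^2$. There are $k$ sites for each string in $[Q]^H$. Choose a secret string uniformly. A site has demand one at step $t\le H$ if its string agrees with the secret in the first $t$ symbols. All other demands are zero. By staying at the sites of the secret, $k$ servers earn $k(H-D)$.

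Fix a deterministic online algorithm. The site of a server at time $t$ is determined by the first $t+L$ symbols of the secret. So, with probability at least $1-1/Q$, it has no demand after step $t+L$. With probability at least $1-KH/Q$, this holds for all servers and all $t\le H$.

In that event, consider a maximal run of $n$ consecutive times that a server spends at one site. If the run earns $p>0$, then $n\ge p+D$ and $p\le L+1-D$. Hence $p/n\le(L+1-D)/(L+1)$. The total benefit never exceeds $KH$, so its expectation is at most
$$KH\,\frac{L+1-D}{L+1}+1.$$
For large $H$ this is less than $k(H-D)$. Averaging extends the conclusion to randomized algorithms. ∎

For $D=1$, at least $k/L$ spares are therefore necessary. The same follows for the multi-pool problem with any $m\ge1$ and $\Delta\ge1$.

### 5.2 A lower bound for every finite lookahead

We construct a farm with two ways of serving all sites, and reveal only at the end which of them survives. An algorithm that guessed wrong must carry many sites from one to the other. With few spares it has to do so slowly. The next lemma shows that a slowly changing set of sites cannot stay balanced.

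A vector $v\in\{-1,1\}^M$ is *balanced* if its entries sum to zero. For $X\subseteq[M]$, write $v(X)=\sum_{a\in X}v(a)$.

**Lemma 4.** *Let $g\ge20$ be even, and put $M=g^2$, $N=g^3$ and $T=640^2M$. Call a family of sets $X_{j,h}\subseteq[M]$, for $j\in[g]$ and $h\in[T]$, slow if*
$$M/8\le|X_{j,h}|\le7M/8\ \text{ for all }j,h,\qquad\text{and}\qquad\sum_j\sum_{h<T}|X_{j,h}\,\triangle\,X_{j,h+1}|\le N.$$
*There are balanced vectors $v_{j,h}$ such that every slow family has $|v_{j,h}(X_{j,h})|\ge g/80$ for some $j$ and $h$.*

**Proof.** Choose the $v_{j,h}$ independently and uniformly among balanced vectors. Put $\psi(z)=\min\{1,|z|/g\}$. For a slow family $X$, put
$$\Phi(X)=\sum_{j,h}\psi\big(v_{j,h}(X_{j,h})\big).$$

We first bound the mean of $\Phi(X)$. A sum of $n$ independent uniform signs takes any given value with probability at most $1/\sqrt n$. A sum of $M$ such signs is zero with probability at least $1/\sqrt{2M}$. A random balanced vector $v$ consists of independent signs conditioned on the latter event. So, for $M/8\le|Y|\le7M/8$ and any $z$,
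$$\Pr[v(Y)=z]\le\frac{\sqrt{2M}}{\sqrt{|Y|(M-|Y|)}}\le\frac5g.$$
The parity of $v(Y)$ is fixed, so at most $g/20+1\le g/10$ of its values lie in $[-g/20,g/20]$. Thus $\psi(v(Y))\ge1/20$ with probability at least $1/2$. It follows that
$$\mathbb E\,\Phi(X)\ge gT/40\quad\text{for every slow }X.\tag{4}$$

Next we use the standard symmetrization and contraction inequalities [13, Chapters 4 and 6], in the following form. Let $\xi_1,\dots,\xi_n$ be independent random variables with finite ranges. Let $f=(f_1,\dots,f_n)$ range over a finite set of tuples of real functions, and let $\psi$ be $\eta$-Lipschitz. Then, with independent uniform signs $\varepsilon_i$,
$$\mathbb E\max_f\sum_i\big(\mathbb E\psi(f_i(\xi_i))-\psi(f_i(\xi_i))\big)\le2\eta\,\mathbb E\max_f\sum_i\varepsilon_if_i(\xi_i).$$
In our case $\eta=1/g$, and $-v_{j,h}$ has the same distribution as $v_{j,h}$. With maxima taken over slow families, we get
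$$\mathbb E\max_X\big(\mathbb E\Phi(X)-\Phi(X)\big)\le\frac2g\,\mathbb E\max_X\sum_{j,h}v_{j,h}(X_{j,h}).\tag{5}$$

To bound the right side, fix a pair $i=(j,a)$. The partial sums $W(h)=\sum_{h'\le h}v_{j,h'}(a)$ form a simple random walk. Let $\lambda=\sqrt T/2=320g$, and let $\widetilde W(h)$ be the multiple of $\lambda$ that the walk has visited most recently, starting with $\widetilde W(0)=0$. Then $|W-\widetilde W|<\lambda$. Let $J_i(h)$ count the changes of $\widetilde W$ up to time $h$. The process
$$(W(h)-\widetilde W(h))^2+\lambda^2J_i(h)-h$$
is a martingale that starts at zero. Hence $\mathbb EJ_i(T)\le T/\lambda^2$.

For a slow family, let $n_i$ be the number of maximal intervals in $\{h:a\in X_{j,h}\}$. There are $N$ pairs $i$ and at most $N$ changes of membership, so $\sum_in_i\le2N$. The contribution of $i$ to the sum on the right of (5) is the total increment of $W$ over its $n_i$ intervals. Replacing $W$ by $\widetilde W$ shows that this is at most $\lambda J_i(T)+2\lambda n_i$. Since $J_i(T)$ does not depend on the family,
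$$\mathbb E\max_X\sum_{j,h}v_{j,h}(X_{j,h})\le NT/\lambda+4N\lambda=4N\sqrt T.$$

The right side of (5) is thus at most $8N\sqrt T/g=gT/80$. Together with (4), this gives $\mathbb E\min_X\Phi(X)\ge gT/80$. Fix vectors for which the minimum is at least $gT/80$. For every slow family, one of the $gT$ terms of $\Phi$ is then at least $1/80$. ∎

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $\sqrt2\le\Delta\le ck$ and $m\ge1/c$, and let $L$ be any finite lookahead. No randomized online algorithm for the multi-pool problem with at most*
$$c\,\min\{(\Delta^2k)^{1/3},\ m\Delta\}$$
*spares per pool earns at least $\mathrm{OPT}_k$ in expectation on every input. This holds even if every nonempty option has benefit one and the offline optimum serves every site at every step at which it makes an offer.*

**Proof.** Put $\theta=\lfloor\Delta/\sqrt2\rfloor\ge\Delta/3$ and $\Gamma=144\cdot640^2$. Let $\rho$ be the largest integer with $\theta(\Gamma\rho)^3\le k$ and $3\Gamma\rho+2\le m$. If $c$ is small enough, then $\rho\ge1$ and $\theta\rho$ is at least the bound in the theorem. We show that $\theta\rho$ spares do not suffice.

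Let $g=\Gamma\rho$, and take $M,N,T$ and the vectors $v_{j,h}$ from Lemma 4. Extend the vectors periodically in $h$, with period $T$. We will use
$$9T\rho=N/16,\qquad2\rho\le g\rho\le M/32,\qquad\rho<g/80.\tag{6}$$

*The instances.* A *unit* consists of $\theta$ servers of one pool. We use $3g+2$ pools, each with a quota:

- two common pools $C_0,C_1$, with a quota of $N/2$ units each;
- ring pools $R_1,\dots,R_g$, indexed cyclically, with a quota of $M$ units each;
- sign pools $Z_{j,1},Z_{j,-1}$ for $j\in[g]$, with a quota of $M/2$ units each.

Offers are made at steps $2,\dots,H$, where $H=L+3$. Each nonempty option has benefit one. For a pool with quota $q$, add $k-\theta q$ filler sites, each asking for one server of that pool at all these steps.

There are also $N$ *active* sites $(j,a)$, with $j\in[g]$ and $a\in[M]$. Each has two options, A and B. An option consists of one unit of a common pool and one unit of a second pool, so its norm is $\theta\sqrt2\le\Delta$.

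| Option | Common pool | Second pool, $t$ odd | Second pool, $t=2h$ |
|---|---|---|---|
| A | $C_{a\bmod2}$ | $R_j$ | $Z_{j,\,v_{j,h}(a)}$ |
| B | $C_{(a+1)\bmod2}$ | $R_{j+1}$ | $Z_{j,\,-v_{j,h}(a)}$ |

At step $H$ only one of the two options is offered. In one instance it is A for all active sites, and in the other it is B.

Giving A to all active sites throughout respects every quota, because ring pools and sign pools are used at alternate steps. The same is true of B. So the offline optimum serves everyone in both instances.

An algorithm that matches the optimum in expectation must therefore serve everyone, with probability one, in both instances. Fix its random choices so that it does. The fillers then leave the active sites at most the quota plus $\rho$ units of each pool.

*Constraints on the algorithm.* Let $S_t$ be the set of active sites served through B at step $t$, choosing A when both options are available. Put $S_{j,t}=\{a:(j,a)\in S_t\}$. We have three constraints.

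(a) $|S_t\,\triangle\,S_{t+1}|\le2\rho$. Indeed, at time $t$ each active site holds a unit of a common pool, and a site that changes options holds two. Only $N+2\rho$ such units are available.

(b) For odd $t$, any two of the sizes $|S_{j,t}|$ differ by at most $g\rho$. Indeed, $R_{j+1}$ serves $|S_{j,t}|+M-|S_{j+1,t}|$ active sites. Hence $|S_{j,t}|-|S_{j+1,t}|\le\rho$, and we can sum around the ring.

(c) For $t=2h$, we have $|v_{j,h}(S_{j,t})|\le\rho$. Indeed, the two sign pools of group $j$ serve $M/2\mp v_{j,h}(S_{j,t})$ active sites.

*The contradiction.* The allocations at times 1 and 2 are made before step $H$ is visible. So $S_2$ is the same in both instances. If $|S_2|\ge N/2$, take the instance that ends with A. Otherwise take the other instance and replace every $S_t$ by its complement, which preserves (a), (b) and (c). In either case, $|S_2|\ge N/2$ and $S_H=\emptyset$.

Let $t_0$ be the first step with $|S_{t_0}|\le N/4$. By (a) and (6), for $t_0\le t\le\min\{H,t_0+4T\}$,
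$$\big||S_t|-N/4\big|\le2\rho+8T\rho\le N/16.$$
In particular $S_t$ is nonempty at these steps, so $t_0+4T<H$.

For $t\in[t_0,t_0+4T]$, the average of $|S_{j,t}|$ over $j$ lies in $[3M/16,5M/16]$. At odd steps, (b) puts each size within $M/32$ of the average. At even steps, (a) puts it within $M/32$ of its value at an adjacent odd step of this range. So all the sizes lie in $[M/8,3M/8]$.

The range contains at least $2T$ consecutive even steps. Among them are $T$ consecutive ones, $t=2h$, in which $h$ runs through the residues $1,\dots,T$ in order. By (a), the sets $S_{j,t}$ at these steps undergo at most $4T\rho\le N$ changes in total. They form a slow family. By Lemma 4, one of them has $|v_{j,h}(S_{j,t})|\ge g/80>\rho$, contrary to (c). ∎

For $\Delta=\sqrt2$, every bundle in this construction has at most two servers. Theorems 2, 3 and 5 together give the first two rows of Table 1.

## 6. A SPECIAL CASE: IDENTICAL SERVERS AND CONCAVE BENEFITS

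This section shows that Theorem 3 is exactly tight, for farms and for layered networks in general. Suppose that $D\le L$ and that $K=k+r$ satisfies $K(L+1-D)\ge k(L+1)$. Equivalently, $r(L+1)\ge KD$.

Define $e_n=\lfloor n(L+1)/K\rfloor$ for $n\ge0$, and $e_n=0$ for $n<0$. For $n\ge0$,
$$e_{n+K}=e_n+L+1,\qquad e_{n+r}\ge e_n+D.\tag{7}$$
The rotation algorithm keeps $k$ servers on duty. For each $n$, one server goes off duty in layer $e_n$ and another comes on duty there.

To describe it, we add nodes to the network. For $n\ge1-k$, the *exit* $z_n$ has an arc from every node of layer $e_n$. For $n\ge1$, the *entrance* $y_n$ has an arc to every node of layer $e_{n-k}$. These arcs have zero benefit. All flows below are integral, and the value of a flow $F$ is $\mathrm{val}(F)=\sum_a\beta_a(F(a))$.

The flow $F_0$ sends one unit from $v_0$ to each of $z_{1-k},\dots,z_0$. *Stage* $n\ge1$ computes a flow $F_n$ with supply $k$ at $v_0$, supply one at each of $y_1,\dots,y_n$, and demand one at each of $z_{1-k},\dots,z_n$. It has maximum value among such flows that agree with $F_{n-1}$ on the following *frozen* arcs:

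- the arcs of steps up to $e_{n-k}$;
- the arcs leaving $y_1,\dots,y_{n-1}$;
- the arcs entering $z_{1-k},\dots,z_{n-k}$.

Stage $n$ uses only the data of steps up to $e_n$. By concavity it is a minimum-cost flow problem on at most $L+2$ layers. It can be solved in time polynomial in $K$ and the size of those layers.

For comparison, let $\Psi_n$ be the maximum value of a flow that sends one unit from $v_0$ to each of $z_{n-k+1},\dots,z_n$. This is the offline optimum for $k$ servers that stop at staggered times. Note that $\Psi_0=0$.

**Lemma 6.** *Every stage is feasible, and $\mathrm{val}(F_n)-\mathrm{val}(F_{n-1})\ge\Psi_n-\Psi_{n-1}$.*

**Proof.** Put $b=e_{n-k}$ and $F=F_{n-1}$, and let $G$ attain $\Psi_n$. Call an arc *open* if it belongs to a step after $b$ or enters one of $z_{n-k+1},\dots,z_n$. No open arc is frozen in stage $n$.

Restrict $G-F$ to the open arcs. Its net inflow is one at $z_n$. It is zero at $z_{n-k+1},\dots,z_{n-1}$, where both flows deliver one unit. It is also zero at every node in a layer after $b$, since all other entrances and exits used by $F$ or $G$ are attached to layers up to $b$.

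Orient an open arc forward if $G>F$ on it, and backward if $G<F$. Discard it if they are equal. Consider the set of nodes that can reach $z_n$ along oriented arcs. No oriented arc enters this set, so its net inflow is at most zero. It must therefore contain a node of $V_b$. Let $P$ be a simple oriented path from a node $v\in V_b$ to $z_n$, regarded as a signed unit flow.

Obtain $F'$ from $F+P$ by adding a unit on the arc from $y_n$ to $v$. Obtain $G'$ from $G-P$ by adding a unit on the arc from $v$ to $z_{n-k}$. On each arc of $P$, the larger of the two flows decreases by one and the smaller increases by one. Both therefore remain nonnegative, and concavity gives
$$\mathrm{val}(F')+\mathrm{val}(G')\ge\mathrm{val}(F)+\mathrm{val}(G).$$
The flow $F'$ is feasible for stage $n$, so $\mathrm{val}(F')\le\mathrm{val}(F_n)$. The flow $G'$ sends one unit from $v_0$ to each of $z_{n-k},\dots,z_{n-1}$, so $\mathrm{val}(G')\le\Psi_{n-1}$. The lemma follows. ∎

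**Theorem 7.** *Let $1\le D\le L$. In every layered network of diameter $D$, the rotation algorithm matches the optimum with*
$$\Big\lceil\frac{kD}{L+1-D}\Big\rceil$$
*spares. No deterministic or randomized algorithm does so on all inputs with fewer, even for the web server farm problem with setup time $D$.*

**Proof.** The displayed number is the least $r$ with $(k+r)(L+1-D)\ge k(L+1)$. The lower bound is thus Theorem 3.

Every arc is eventually frozen, so the flows $F_n$ have a limit $F$. Take $n$ so large that no step after $e_{n-k}$ carries benefit. Summing Lemma 6 gives
$$\mathrm{val}(F)=\mathrm{val}(F_n)\ge\Psi_n=\mathrm{OPT}_k.$$
It remains to carry out $F$ online with $K$ servers.

Consider step $t\ge1$, and let $j\ge0$ be the largest index with $e_j<t$. Before moving, the algorithm runs all stages up to $j+K$. By (7), these need data only up to step $e_j+L+1\le t+L$. Since $e_{j+1}\ge t$, the flow is then final on the arcs of steps up to $t$. It is also final on the arcs entering $z_n$ for $n\le j$, and on those leaving $y_n$ for $n\le j+K$.

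Call the node into which $y_n$ sends its unit the *target* of $y_n$. We maintain the following arrangement during step $t$. There are $k$ servers on duty, and they carry the $k$ units of $F$ on the arcs of this step. The other $r$ servers are traveling to the targets of $y_{j+k+1},\dots,y_{j+K}$. This is possible at step 1, because all servers start at $v_0$ and every node is reachable from it.

At the start of a step $t>1$, consider all indices $n$ with $e_n=t-1$. For each of them, the server that has reached the target of $y_{n+k}$ comes on duty. Then, for each of them, a server at the node that feeds $z_n$ goes off duty. Flow conservation ensures that these servers are present, and that those remaining on duty can carry $F$ in step $t$.

The server released through $z_n$ leaves for the target of $y_{n+K}$. That target is already known, and it lies in layer $e_{n+r}\ge e_n+D$. The server can therefore reach it in time, and the arrangement is maintained.

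Traveling servers can only increase the benefit, because the functions $\beta_a$ are nondecreasing. So the algorithm earns at least $\mathrm{val}(F)$. ∎

For $D=1$, the farm of [8] needs exactly $\lceil k/L\rceil$ spares. In general, one spare suffices if and only if $L+1\ge(k+1)D$.
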